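# Where and When Max-Product Converges for Weighted Matching in General Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Max-product belief propagation solves the weighted matching problem exactly when the linear programming (LP) relaxation has no fractional optimum. Otherwise it may still converge on some edges, and the LP optimum does not say which. Even when it converges everywhere, the known bounds on the number of iterations can be exponentially far from the truth. We ask whether one can predict, without running the algorithm, where and when it converges. We show that finding the edges on which it converges is equivalent to solving mean-payoff games, even if the LP optimum is unique and has only three fractional edges. Deciding whether it has converged by a given time is PSPACE-complete, even on bipartite graphs whose optimal matching can be read off by inspection. Nevertheless, the convergence time of every edge can be approximated within a factor 1+ε by solving polynomially many mean-payoff games. With the recent polynomial-time algorithms for these games, this gives a fully polynomial approximation scheme. The results extend to b-matching and r-edge-cover.**

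***Index Terms*—Belief propagation, computational complexity, convergence time, matching, mean-payoff games, message passing.**

## I. Introduction

Loopy belief propagation is usually run with no advance knowledge of which estimates will settle down, or how long they will take. Weighted matching is one of the few problems on graphs with cycles for which a precise theory exists. Bayati, Shah and Sharma [2] proved that the max-product form of the algorithm finds the max-weight matching of a bipartite graph whenever that matching is unique. Sanghavi, Malioutov and Willsky [1] proved that on a general graph it succeeds if and only if the LP relaxation has no fractional optimum.

This leaves individual edges unexplained. When fractional optima exist, max-product fails on the fractional edges. An example in [1] shows that it can also fail on edges that are integral in the unique LP optimum, while on other such edges it succeeds. The theory also gives only upper bounds on the convergence time. On a path of two edges with weights $w$ and $w+1$, the bound of [1] exceeds $4w$, although two iterations suffice.

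In this paper we ask whether the behavior of max-product on a given instance can be predicted. Let $\tau_e$ be the time from which the estimate of edge $e$ stays at 0 or stays at 1, with $\tau_e=\infty$ if there is no such time. Even a finite $\tau_e$ can be exponential in the length of the input, so running the algorithm is not an efficient way to find it. We obtain three results.

- Deciding *whether* $\tau_e$ is finite is equivalent to the max-atom problem, a standard form of mean-payoff games. The reduction from that problem has linear size, and produces graphs whose LP optimum is unique and known in advance (Theorem 1).
- Deciding *exactly when* max-product converges is PSPACE-complete. This holds even for bipartite graphs in which the optimal matching gives every node on one side its heaviest edge (Theorem 2).
- Finding *approximately when* is much easier. Polynomially many max-atom problems determine $\tau_e$ within a factor $1+\epsilon$ (Theorem 3).

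Mean-payoff games have recently been solved in polynomial time; see [12]. Thus the edges on which max-product converges can be found in polynomial time, and their convergence times have a fully polynomial approximation scheme (Corollary 1). Theorem 2 shows that the approximation cannot be made exact unless P = PSPACE.

Section II discusses earlier work. Section III introduces the matching problem and min–max systems, and Section IV describes max-product. Section V states and proves the main results, and Section VI gives the extensions. Two lemmas are proved in the Appendix.

## II. Related Work

The convergence bounds of [1]–[3] are ratios of a weight scale to a measure of how sharply the optimum is attained. Holldack [4] constructed instances on which the bound of [2] is tight up to a constant. Random weights are analyzed in [5], and randomly perturbed weights in [6]. These results concern the worst or the typical member of a class of instances, and do not determine the time taken on a given one. For convergence on a single edge, [1] gives a necessary condition in terms of the LP, which Even and Halabi [7] extend to packing and covering problems. We know of no earlier efficient test that is both necessary and sufficient, and of no earlier hardness or approximation result for $\tau_e$.

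Wästlund [8] interprets the message recursion for matching as a two-player game, and the monotonicity of its even and odd iterates is standard. Given these ideas, the reduction from max-product to games is routine. The difficulty is in the other direction, because the edges of a matching problem carry influence both ways. We suppress the backward influence by doubling every variable. This device comes from the reduction of max-atom systems to tropical linear systems by Grigoriev and Podolskii [11]. Their reduction preserves solvability, whereas ours preserves the whole trajectory of an iteration.

Predicting an algorithm can be harder than solving the problem it addresses. This is known for the simplex method [13] and for value iteration in Markov decision processes [14], and Theorem 2 is a result of the same kind.

Theorem 3 replaces a long run by a short sequence of discounted problems. This idea underlies the implicit scheme of Crandall and Liggett [15], whose two-index recursion we use, and Carr's randomization of a time horizon [16]. We add two things. One-sided estimates move all of the error from the values of the messages into time. In addition, discounting is imitated by maxima and minima, so that only max-atom systems need be solved.

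## III. Weighted Matching and Min–Max Systems

Throughout, $G=(V,E)$ is a simple graph with nonnegative integer weights $w_e$ written in binary, and $W=\max\{1,\max_e w_e\}$. Let $E_i$ be the set of edges at node $i$, and $\mathcal N(i)$ the set of its neighbors. The relaxation of the max-weight matching problem is

$$\mathsf{LP}:\quad \max\sum_{e\in E}w_ex_e\quad\text{s.t.}\quad \sum_{e\in E_i}x_e\le1\ \text{ for all } i\in V,\qquad x\ge0.$$

Call a bipartite graph *greedy* if every node on one of its sides has a unique heaviest edge, of positive weight, and these edges form a matching. That matching is then the unique optimum of $\mathsf{LP}$, since no node of that side can contribute more than the weight of its heaviest edge.

A *max-atom system* is a finite set of inequalities

$$p_z\ge c+\min(p_u,p_v)\tag{1}$$

in integer unknowns, with integer constants $c$. (This is the usual form with the signs of the unknowns reversed.) Deciding whether such a system has a solution is polynomial-time equivalent to solving mean-payoff games [9]–[11].

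A *min–max map* is a map $H:\mathbb R^N\to\mathbb R^N$ given by a circuit. Each gate is a constant, adds a constant to its input, or takes the maximum or minimum of two inputs. By induction over the gates, such a map satisfies

$$y\le y'+\delta\mathbf 1,\ \ \delta\ge0\quad\Longrightarrow\quad H(y)\le H(y')+\delta\mathbf 1.\tag{2}$$

The following standard fact is proved in the Appendix.

*Lemma 1:* Let $H:\mathbb R^N\to[0,W]^N$ be a min–max map whose constants are multiples of $1/Q$, for a positive integer $Q$. The iterates $H^n(0)$ are nondecreasing, and reach the least fixed point of $H$ within $NWQ$ steps. This fixed point can be computed by deciding $O(N\log(2WQ))$ max-atom systems, with further work polynomial in the length of the circuit's description and in $\log(2WQ)$.

## IV. Max-Product for Weighted Matching

We use the node-to-node form of max-product derived in [1, Sec. VII].

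**Max-Product for Weighted Matching**

- **(INIT)** Start with $a^0_{i\to j}=0$ for all neighbors $i,j$.
- **(ITER)** Compute $a^{t+1}=F(a^t)$, where
$$F(a)_{i\to j}=\max\Big\{0,\ \max_{k\in\mathcal N(i)\setminus j}(w_{ik}-a_{k\to i})\Big\}.$$
- **(ESTIM)** For $e=(i,j)$ and $t\ge1$, let $\mu^t_e=w_e-a^{t-1}_{i\to j}-a^{t-1}_{j\to i}$. The estimate $\hat x^t_e$ is 1, 0 or ? according as $\mu_e^t$ is positive, negative or zero.

Time is numbered as for the computation trees of [1]. We call $w_{ik}-a^t_{k\to i}$ the *offer* of $k$ to $i$ at time $t$. Each message is thus the best offer received on the sender's other edges, or 0 if that is larger. We need one result of [1].

*Fact 1 ([1, Theorem 2]):* If some optimum of $\mathsf{LP}$ gives $e$ positive mass, then $\hat x^t_e\ne0$ at every odd time $t$.

Let $\tau_e$ be the least $t$ such that $\hat x^t_e,\hat x^{t+1}_e,\dots$ are all 0 or all 1, and let $\tau(G)=\max_e\tau_e$. The edge $e$ is *informative* if $\tau_e<\infty$.

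Two iterations of max-product form a min–max map $H=F\circ F$ with values in $[0,W]$, since

$$H(a)_{i\to j}=\max\Big\{0,\max_{k\in\mathcal N(i)\setminus j}\min\Big\{w_{ik},\min_{l\in\mathcal N(k)\setminus i}(a_{l\to k}+w_{ik}-w_{kl})\Big\}\Big\}.$$

Say that a message vector $a$ *settles* $e=(i,j)$ *at 0* if $a_{i\to j}+a_{j\to i}>w_e$, and *settles it at 1* if $F(a)_{i\to j}+F(a)_{j\to i}<w_e$. Since $F$ reverses order, both properties persist when $a$ is increased. Let $\nu_e$ be the least $n\ge0$ for which $a^{2n}=H^n(0)$ settles $e$.

*Lemma 2:* The edge $e$ is informative if and only if $\nu_e<\infty$. If $a^{2\nu_e}$ settles $e$ at $v$, then the estimate converges to $v$, and $\tau_e=2\nu_e+v$.

*Proof:* We have $a^0\le a^t$ for every $t$. Applying $F$ repeatedly gives $a^0\le a^2\le\dots\le a^3\le a^1$, and so

$$\mu_e^2\le\mu_e^4\le\dots\le\mu_e^3\le\mu_e^1=w_e.$$

The vector $a^{2n}$ settles $e$ at 0 if and only if $\mu_e^{2n+1}<0$, and at 1 if and only if $\mu_e^{2n+2}>0$. One of these must occur if $e$ is informative. Now let $n=\nu_e<\infty$. In the first case $n\ge1$, and the last nonnegative term of the sequence $\mu_e^t$ is $\mu_e^{2n-1}$. In the second case all terms are positive if $n=0$, and otherwise the last nonpositive term is $\mu_e^{2n}$. ∎

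## V. Main Results

The first theorem concerns where max-product converges, and the other two concern when.

*Theorem 1:*

1) The informative edges of $G$, and their limiting estimates, can be found by deciding $O(|E|\log(2W))$ max-atom systems, with polynomial further work.
2) Conversely, consider a max-atom system with $s$ unknowns and inequalities in total, and constants of absolute value at most $C$, for an integer $C\ge1$. With $O(s)$ arithmetic operations one can construct a graph with $O(s)$ edges and weights $O(sC)$, and an edge $e^*$, with the following properties. The optimum of $\mathsf{LP}$ is unique, has exactly three fractional edges, and gives $e^*$ mass 1. The edge $e^*$ is informative if and only if the system has no solution.

*Remark:* If the optimum is unique and has no fractional edges, then every edge is informative [1]. A single fractional triangle already produces the full difficulty of the problem. The construction uses exactly equal weights, and we make no hardness claim for generic ones.

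*Theorem 2:* Given $G$ and a time $t$ in binary, it is PSPACE-complete to decide whether $\tau(G)\le t$. This remains true for greedy graphs.

*Theorem 3:*

1) Given $G$, an informative edge $e$, and a rational $\epsilon\in(0,1]$, one can compute an integer $\hat\tau$ with
$$\hat\tau\le\tau_e\le(1+\epsilon)\hat\tau.$$
The algorithm calls a subroutine that decides max-atom systems, and otherwise takes time polynomial in the input length and $1/\epsilon$.
2) Conversely, let $\lambda\ge1$ be an integer. A system as in Theorem 1 can be turned, with $O(s)$ arithmetic operations, into a greedy graph with an edge $e^*$ such that knowing $\tau_{e^*}$ within a factor $\lambda$ decides the system.

These three theorems do not depend on any algorithm for games. Comin [12, Theorem 1], refining an algorithm of OpenAI, shows that mean-payoff games with integer rewards can be solved deterministically with polynomially many arithmetic operations on numbers of polynomial length. Using that result as the subroutine gives the following.

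*Corollary 1:* The informative edges of any weighted graph can be found in polynomial time. Each finite $\tau_e$, and hence $\tau(G)$ when it is finite, can be approximated within a factor $1+\epsilon$ in time polynomial in the input length and $1/\epsilon$.

*Remark:* By Theorem 2, the dependence on $\epsilon$ cannot be improved to a polynomial in $\log(1/\epsilon)$ unless P = PSPACE. The algorithms in [12] have very large exponents. The converse parts of Theorems 1 and 3 have linear size, so any fast method for predicting max-product would be a comparably fast method for max-atom systems.

All three hardness statements rest on one construction, which we describe first.

### A. Simulating Rule Systems by Max-Product

A *rule* $r$ on a finite set of variables is an expression

$$z\leftarrow c+\min(K,X).$$

Here $z$ is a variable, called the *target*, and $X$ is a possibly empty set of variables. The numbers $c$ and $K$ are integers with $K\ge0$ and $K+c\ge0$. If $z\in X$, we also require $c\ge0$. The value of the rule at a vector $p$ is

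$$r(p)=c+\min\Big\{K,\ \min_{u\in X}p_u\Big\}.$$

A finite system of rules defines the iteration

$$p^0=0,\qquad p^{n+1}_z=\max\Big\{0,\ \max_{r\text{ with target }z}r(p^n)\Big\}.\tag{3}$$

The update preserves order and $p^1\ge p^0$, so the sequence $p^n$ is nondecreasing.

The *graph of the system* is bipartite. It has two *variable nodes* $z^1,z^2$ for each variable, and two *rule nodes* $r^1,r^2$ for each rule. For the rule above and $\sigma\in\{1,2\}$, the node $r^\sigma$ has

- an *output edge* of weight $K+c$ to $z^\sigma$;
- an *input edge* of weight $K$ to every copy of every variable in $X$, other than $z^\sigma$ itself.

*Lemma 3:* Run max-product on the graph of a rule system. For every $n\ge0$:

1) every message sent by $z^\sigma$ at time $2n$ is at most $p^n_z$, with equality on input edges;
2) the offer of $r^\sigma$ along its output edge at time $2n+1$ is $r(p^n)$.

This remains true if further nodes are attached to the variable nodes, provided that their offers to the variable nodes are nonpositive at all odd times.

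*Proof:* Statement 1 holds for $n=0$. Assume it for $n$.

The node $r^\sigma$ has an input edge to at least one copy of each $u\in X$. Its offer along its output edge is therefore

$$K+c-\max\Big\{0,\max_{u\in X}(K-p^n_u)\Big\}=r(p^n).$$

This proves statement 2.

Next consider an input edge from $r^\sigma$ to a copy of $u$. The other copy of $u$ is also adjacent to $r^\sigma$, either by an input edge of weight $K$, or by the output edge, whose weight is then $K+c\ge K$. That copy sends at most $p^n_u$. Hence $r^\sigma$ sends at least $K-p^n_u$ along the input edge under consideration, and its offer there is at most $p^n_u\le p^{n+1}_u$.

At $z^\sigma$, the maximum of 0 and the offers on output edges is $p^{n+1}_z$, by (3). We have just seen that no other offer is larger. Leaving out one edge thus gives a maximum of at most $p_z^{n+1}$, and leaving out an input edge gives exactly $p_z^{n+1}$. This is statement 1 for $n+1$. ∎

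We use two special rules. A *clock of level $L$* on $z$ is the rule

$$z\leftarrow1+\min(L,\{z\}).$$

Its graph is a four-cycle with weights $L+1,L,L+1,L$. A *probe of level $L$* on a variable $m$ is the rule

$$o\leftarrow1-L+\min(L,\{m\}),$$

where the variable $o$ occurs in no other rule. We write $e^*$ for one of the two output edges of the probe. It has weight 1, and its variable node is a leaf, which always sends 0. Lemma 3 gives

$$\mu^{2n+2}_{e^*}=1-L+\min(L,p^n_m).$$

In each construction below, the optimum of $\mathsf{LP}$ gives $e^*$ mass 1. By Fact 1, $e^*$ is never settled at 0. Consequently

$$\nu_{e^*}=\min\{n:\ p^n_m\ge L\}.\tag{4}$$

### B. Proof of Theorem 1

For part 1, compute the least fixed point of $H=F\circ F$ by Lemma 1. It equals $a^{2n}$ for all large $n$. By Lemma 2, the informative edges are those it settles, and the values at which it settles them are the limiting estimates.

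For part 2, let $Z$ be the set of unknowns. Discard every inequality (1) with $z\in\{u,v\}$ and $c<0$, since it always holds. Put $L=|Z|C+1$.

If the system has a solution, it has one with values in $[0,L-1]$ (compare [10]). Indeed, sort the values of a solution, and shrink to $C$ every gap between consecutive values that exceeds $C$. Any inequality $p_z-p_u\ge c$ with $|c|\le C$ that held before still holds. Then shift the smallest value to 0.

Introduce a new variable $m$ and the rules

$$\begin{aligned}z&\leftarrow c+\min(L,\{u,v\})&&\text{for each inequality (1)},\\ m&\leftarrow\min(L,\{z\})&&\text{for each }z\in Z.\end{aligned}\tag{5}$$

Add a probe of level $L$ on $m$.

If $p^*$ is a solution with values in $[0,L-1]$, induction gives $p^n_z\le p^*_z$ and $p^n_m<L$ for all $n$. Conversely, suppose that $p_m^n<L$ for all $n$. Then $p^n_z<L$ for all $z\in Z$ and all $n$. The iteration becomes stationary with all these values below the cap $L$, so its limit solves the system. Thus $p_m^n$ reaches $L$ if and only if the system has no solution.

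It remains to fix the LP optimum without disturbing the simulation. All weights so far are less than $U=2L$. Add a triangle $v_1v_2v_3$ whose edges have weight $4U$. For every variable node $j$ other than $o^1,o^2$, add a node $h_j$ joined to $j$, $v_1$ and $v_2$ by edges of weight $U$.

We claim that the triangle nodes send only zeros at even times. This holds at time 0, so suppose it holds at time $2n$. Every triangle node and every $h_j$ has two neighbors in the triangle. At time $2n+1$, each triangle node therefore sends at least $4U$ on all its edges, and each $h_j$ sends at least $U$. All offers made by these nodes are nonpositive. This proves the claim at time $2n+2$, and also shows that Lemma 3 applies to the enlarged graph.

Give potential $2U$ to the triangle nodes, 1 to $o^1$ and $o^2$, $U$ to the other variable nodes, and 0 to all remaining nodes. The weight of each edge is at most the sum of the potentials of its ends. Equality holds exactly on the triangle, the edges $(h_j,j)$, and the two output edges of the probe.

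The value of $\mathsf{LP}$ is therefore at most the total potential. A feasible point attains this bound if and only if it is supported on those edges and saturates every node of positive potential. There is exactly one such point: it has mass $1/2$ on the triangle and mass 1 on the other listed edges. Equation (4) and Lemma 2 complete the proof. ∎

### C. Proof of Theorem 2

Messages are integers in $[0,W]$. By Lemma 2, one can decide whether $\tau(G)\le t$ by running max-product for $t+1$ steps, storing only the current messages and some counters. So the problem is in PSPACE.

For hardness, we encode the run of a machine in the lowest bits of steadily increasing messages. The outcome is then stored as a delay of one step in a clock, and this clock is the last part of the graph to converge.

*The machine.* Fix a PSPACE-complete language and a deterministic one-tape machine that decides it in polynomial space. For a given input, write its configurations as strings of a fixed polynomial length, with the state recorded in the scanned cell. Let halting configurations repeat forever, and let acceptance be marked by a special symbol in the first cell. Each symbol of a configuration is a function of at most three symbols of the preceding one.

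Let $Z$ be the set of pairs (cell, symbol). For $n\ge1$, let $\xi^n_z\in\{0,1\}$ record whether the pair $z$ occurs in the $n$th configuration. Listing the patterns that produce each pair gives families $\mathcal X_z$ of nonempty subsets of $Z$ such that

$$\xi^{n+1}_z=\max_{X\in\mathcal X_z}\ \min_{u\in X}\xi^n_u.$$

We add $Z$ itself to each family, so that no family is empty. This is harmless, because $\min_{u\in Z}\xi_u^n=0$.

Let $T$ be one more than the number of possible strings, so that $T$ has polynomially many bits. There is a pair $z_*\in Z$ such that the input is accepted if and only if the bit $b=\xi^T_{z_*}$ is 1.

*The graph.* Put $K=2T+1$. Introduce a new variable $m$ and the rules

$$\begin{aligned}z&\leftarrow2+\xi^1_z+\min(0,\emptyset)&&(z\in Z),\\ z&\leftarrow2+\min(K,X)&&(z\in Z,\ X\in\mathcal X_z),\\ m&\leftarrow\min(K,\{z_*\}).\end{aligned}\tag{6}$$

Add a clock of level $L_z=2T+4$ on each $z\in Z$. Add a clock and a probe on $m$, both of level $L_m=3T+4$. Let $G$ be the graph of this system, and let $M$ be the matching formed by the output edges of the clocks and the probe.

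For $z\in Z\cup\{m\}$, the edge of $M$ at $z^\sigma$ has weight $L_z+1$. Input edges of clocks and of the probe at $z^\sigma$ have weight $L_z$. All its other edges come from (6), and have weight at most $K+2<L_z$. The nodes $o^\sigma$ are leaves. Hence $G$ is greedy, with optimum $M$.

No offer exceeds the weight of its edge. So for every edge $(i,j)\in M$ with variable node $j$, we also have

$$a^t_{j\to i}\le w_{ij}-1\qquad\text{for all }t.\tag{7}$$

*The iteration.* We claim that

$$p^n_z=2n+\xi^n_z\qquad(z\in Z,\ 1\le n\le T).$$

For $n=1$, the first line of (6) gives this value, the second gives 2, and the clock gives 1. In the step from $n$ to $n+1$, the second line gives $2n+2+\xi^{n+1}_z$. The first line gives at most 3 and the clock at most $2n+2$, so the claim follows.

The variable $m$ obeys

$$p_m^{n+1}=\max\big\{\min(K,p^n_{z_*}),\ 1+\min(L_m,p^n_m)\big\}.$$

By induction, $p^n_m\le2n-1$ for $1\le n\le T$, and therefore $p_m^{T+1}=2T+b$. From then on the clock gives at least $K$, so it determines the value. With $n_*=2T+4$, we get

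$$p^n_m=T-1+n+b\qquad(T+1\le n\le n_*).\tag{8}$$

In particular, $p_m^{n_*}=L_m-1+b$.

*Case 1: $b=0$.* By (4), $\nu_{e^*}>n_*$. Hence $\tau(G)>2n_*+1$.

*Case 2: $b=1$.* The clock on each $z\in Z\cup\{m\}$ has value at least $L_z$ at $p^{n_*-1}$. For $m$ this follows from (8). For $z\in Z$ it follows from $p_z^n\ge\min(n,L_z)$, which the clock alone guarantees. We show that $a^{2n_*}$ settles every edge.

Consider an edge $(z^\sigma,i)\notin M$. By Lemma 3, $z^\sigma$ receives an offer of at least $L_z$ on its edge of $M$ at time $2n_*-1$. Thus $a^{2n_*}_{z^\sigma\to i}\ge L_z$, which settles the edge at 0 if its weight is less than $L_z$. Otherwise its weight is $L_z$, and $i$ is a node of a clock or of the probe. By (7), $i$ always receives an offer of at least 1 on its own edge of $M$. Then $a^{2n_*}_{i\to z^\sigma}\ge1$, and again the edge is settled at 0.

Now consider $e\in M$. Since $p_z^{n_*}\ge L_z$ for every $z\in Z\cup\{m\}$, the rule whose output edge is $e$ has value $w_e$ at $p^{n_*}$. Lemma 3 and (7) give $\mu_e^{2n_*+2}\ge w_e-(w_e-1)>0$. So $e$ is settled at 1.

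By Lemma 2, $\tau(G)\le2n_*+1$ in this case. Thus the input is accepted if and only if $\tau(G)\le2n_*+1$. ∎

### D. Proof of Theorem 3

Theorem 2 indicates that one cannot jump to a prescribed iteration of max-product. The next lemma, proved in the Appendix, shows that one can jump to a vector lying between two iterates whose times are relatively close.

*Lemma 4:* Let $H:\mathbb R^N\to[0,W]^N$ be a min–max map with integer constants. Given an integer $T\ge0$ and a rational $\epsilon\in(0,1]$, one can compute an integer vector $y$ with

$$H^T(0)\le y\le H^{\lfloor(1+\epsilon)T\rfloor}(0).$$

The algorithm calls a subroutine that decides max-atom systems. It otherwise takes time polynomial in $1/\epsilon$ and in the binary length of $H$, $W$, $T$ and $\epsilon$.

For part 1, first find the limiting estimate $v$ of $e$ by Theorem 1. Apply Lemma 4 to $H=F\circ F$, and say that $T$ *passes* if the resulting vector settles $e$. Settling persists when messages increase. Hence $\nu_e\le(1+\epsilon)T$ if $T$ passes, and $\nu_e>T$ if it fails.

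If 0 passes, then $\nu_e=0$, and we take $T=0$. Otherwise, note that $2|E|W$ passes by Lemma 1. Bisection finds an integer $T$ such that $T-1$ fails and $T$ passes; this does not require the test to be monotone in $T$. In both cases $T\le\nu_e\le(1+\epsilon)T$. By Lemma 2, $\hat\tau=2T+v$ is as required.

For part 2, start from the rules (5), and put $R=2L(|Z|+1)$. All their values are less than $2L$, so their iteration is stationary by step $R$. Let $S=\lambda^2(R+1)$, and multiply every constant and every cap in (5) by $S$. Add a clock of level $2SL$ on each variable of $Z\cup\{m\}$, and a probe of level $SL$ on $m$. The graph of this system is greedy, and its optimum consists of the output edges of the clocks and the probe.

If the max-atom system has no solution, then $p_m^R\ge SL$, because adding rules can only increase the iterates. If it has a solution $p^*$ with values in $[0,L-1]$, induction gives

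$$p_z^n\le Sp_z^*+n,\qquad p_m^n\le S(L-1)+n.$$

By (4) and Lemma 2, $\tau_{e^*}\le2R+1$ in the first case, and $\tau_{e^*}\ge2S+1>\lambda^2(2R+1)$ in the second. An approximation within a factor $\lambda$ distinguishes the two. ∎

## VI. Extensions

### A. Weighted b-Matching

In this problem node $i$ may meet up to $b_i\ge1$ chosen edges. The message $a_{i\to j}$ is the loss at $i$ from reserving one of its $b_i$ places for $(i,j)$. Thus $F(a)_{i\to j}$ becomes the $b_i$th largest of the numbers

$$\max(0,w_{ik}-a_{k\to i}),\qquad k\in\mathcal N(i)\setminus j,$$

or 0 if there are fewer than $b_i$ of them. The estimates are defined as before.

*Theorem 4:* Theorems 1–3 and Corollary 1 hold for weighted $b$-matching.

*Proof:* The hardness statements follow by taking all $b_i=1$. The map $F$ is still nonnegative and reverses order, so Lemma 2 is unchanged, and $F\circ F$ takes values in $[0,W]$. It remains to check that $F\circ F$ is a min–max map of polynomial size.

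Let $S_{l,b}$ be the $b$th largest of nonnegative numbers $y_1,\dots,y_l$, with $S_{l,b}=0$ for $b>l$. Then $S_{l,1}=\max(S_{l-1,1},y_l)$, and for $b\ge2$,

$$S_{l,b}=\max\{S_{l-1,b},\ \min(S_{l-1,b-1},y_l)\}.$$

So $F(a)=\Phi(-a)$ for a min–max map $\Phi$ of polynomial size. The map $a\mapsto-\Phi(-a)$ is also a min–max map, obtained by exchanging maxima with minima and negating the constants. Hence so is $F(F(a))=\Phi(-\Phi(-a))$. ∎

### B. Weighted r-Edge-Cover

Here one seeks the lightest set of edges that meets each node $i$ at least $r_i$ times, where $r_i$ is less than the degree $d_i$. By [1, Lemma 6], the max-product estimates are those for $b$-matching with $b_i=d_i-r_i$, with 0 and 1 exchanged. The times $\tau_e$ are therefore the same, and the LP optima correspond under $x\mapsto\mathbf 1-x$. The algorithms and hardness results carry over through this correspondence.

## Appendix

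*Proof of Lemma 1:* After scaling by $Q$, we may assume that the constants are integers and the values lie in $[0,WQ]$. Since $H$ preserves order and $H(0)\ge0$, the iterates are nondecreasing integer vectors. They reach a fixed point $y^*$ within $NWQ$ steps.

Any $y$ with $H(y)\le y$ is nonnegative, so by induction it lies above every iterate, and hence above $y^*$. Thus, for an integer $\theta$, we have $y^*_v\le\theta$ if and only if some integer vector $y$ satisfies $H(y)\le y$ and $y_v\le\theta$.

Introduce an unknown for each gate, and require it to be at least the result of applying that gate to its input unknowns. Require each coordinate of $y$ to be at least the unknown of the corresponding output gate. All gates preserve order, so these requirements can be met exactly when $H(y)\le y$.

A minimum gate gives one inequality of the form (1), a maximum gate gives two, and an addition gives one. Constant gates and the bound $y_v\le\theta$ also take this form if they are measured from one further unknown. That unknown may be assumed to be 0, because (1) is invariant under a common shift. Bisection on $\theta$ now finds each $y_v^*$. ∎

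*Proof of Lemma 4:* Write $p^n=H^n(0)$, and set

$$q=\lceil10/\epsilon\rceil,\qquad\eta=1/q,\qquad k=q^2\lceil\log_2(4W)\rceil.$$

Then $\eta\le1/10$ and $We^{-k\eta^2}<1/4$. If $T\le qk$, compute $p^T$ directly. Otherwise $k<\eta T$, and we put

$$\rho=(1-4\eta)\frac kT,\qquad\bar\rho=(1+\eta)\rho,\qquad\gamma=\frac1{4k}.$$

Both $\rho$ and $\bar\rho$ lie in $(0,1)$. Let $D=\{\gamma(1+\eta)^l:0\le l\le l_0\}$, where $l_0$ is the least integer with $\gamma(1+\eta)^{l_0}\ge W$. Note that $l_0=O(q\log(kW))$.

*The algorithm.* Start from $y^0=0$. For $j=1,\dots,k$, let $y^j$ be the least fixed point of the map

$$\Gamma_j(y)_v=\max\Big\{y^{j-1}_v,\ \max_{d\in D}\Big(\min\{H(y)_v,\ y_v^{j-1}+d\}-\rho d\Big)\Big\}.$$

Output $y^k$ with each coordinate rounded to a nearest integer.

Each $\Gamma_j$ is a min–max map of polynomial size, with values in $[0,W]$. By induction, its constants and the coordinates of $y^j$ are multiples of $1/Q$, where $Q=4kTq^{l_0+1}$. Lemma 1 therefore gives the stated running time.

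*One step.* We have $y^{j-1}\le y^j$ by definition. We also have $y^j\le H(y^j)$. Indeed, this holds for $j=0$. If it holds for $j-1$, then $y^{j-1}\le H(y^{j-1})\le H(y^j)$, so every term in $\Gamma_j(y^j)_v$ is at most $H(y^j)_v$.

Fix $v$ and let $s=H(y^j)_v-y^{j-1}_v$, which thus lies in $[0,W]$. The fixed-point equation reads

$$y^j_v-y^{j-1}_v=\max\Big\{0,\ \max_{d\in D}\big(\min(s,d)-\rho d\big)\Big\}.$$

Every term on the right is at most $(1-\rho)s$. The least $d\in D$ with $d\ge s$ satisfies $d\le(1+\eta)s+\gamma$, so its term is at least $(1-\bar\rho)s-\bar\rho\gamma$. Hence

$$\bar\rho\,y^{j-1}+(1-\bar\rho)H(y^j)-\bar\rho\gamma\mathbf 1\ \le\ y^j\ \le\ \rho\,y^{j-1}+(1-\rho)H(y^j).\tag{9}$$

*Comparison with the iterates.* Define

$$\alpha(j,n)=\max_v\,(y^j_v-p^n_v)_+,\qquad\beta(j,n)=\max_v\,(p^n_v-y^j_v)_+.$$

For $j,n\ge1$, subtract $p^n=H(p^{n-1})$ from (9) and apply (2). This gives

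$$\begin{aligned}\alpha(j,n)&\le\rho\,\alpha(j-1,n)+(1-\rho)\,\alpha(j,n-1),\\ \beta(j,n)&\le\bar\rho\,\beta(j-1,n)+(1-\bar\rho)\,\beta(j,n-1)+\bar\rho\gamma.\end{aligned}$$

On the boundary, $\alpha(0,n)=\beta(j,0)=0$, while $\alpha(j,0)\le W$ and $\beta(0,n)\le W$. It follows by induction on $j+n$ that

$$\alpha(j,n)\le W\frac{(1-\eta\rho)^{n+j}}{(1-\eta)^j},\qquad\beta(j,n)\le W\frac{(1+\eta\bar\rho)^{n+j}}{(1+\eta)^j}+j\gamma,\tag{10}$$

because the right-hand sides dominate the boundary values and satisfy the two recursions with equality.

Since $k<\eta T$, we have

$$\bar\rho(T+k)\le(1+\eta)^2(1-4\eta)k\le(1-2\eta)k.$$

Using $\ln(1+\eta)\ge\eta-\eta^2$ in (10), we obtain

$$\beta(k,T)\le We^{-k\eta^2}+\tfrac14<\tfrac12.$$

Let $T'=\lfloor(1+\epsilon)T\rfloor$. Then $T'+k\ge(1+10\eta)T$. Since $\eta\le1/10$,

$$\rho(T'+k)\ge(1-4\eta)(1+10\eta)k\ge(1+2\eta)k.$$

Using $-\ln(1-\eta)\le\eta+\eta^2$ in (10), we obtain

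$$\alpha(k,T')\le We^{-k\eta^2}<\tfrac14.$$

Thus $p^T_v-\frac12<y^k_v<p^{T'}_v+\frac12$ for every $v$. Both $p^T$ and $p^{T'}$ are integer vectors, so the rounded vector lies between them. ∎
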